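# Solving Empirical Bayes with Transformers of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a transformer must be to solve the Poisson empirical Bayes problem. Teh, Jabbour and Polyanskiy showed that $O(1/\epsilon)$ parameters suffice for regret $\epsilon$ over compactly supported priors. We prove that $O(\log\log(1/\epsilon))$ parameters suffice, with every weight in $[-1,1]$ and with the minimax optimal sample size. We also prove a matching lower bound, valid at every polynomial sample size. If either restriction is lifted, the size drops to a constant. In particular, one fixed transformer has vanishing worst-case regret, although no fixed transformer attains a polynomial rate. For linear attention the optimal size is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, exponentially larger than for softmax.

## 1 Introduction

Transformers pre-trained on synthetic data are competitive empirical Bayes (EB) estimators, and the models that work are small [TJP25]. The accompanying theory uses networks whose size grows polynomially in the accuracy. This paper finds the size that is actually needed.

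*Poisson-EB task:* Means $\theta_1,\dots,\theta_n$ are drawn independently from an unknown prior $\pi$, and one sees independent counts $X_i\sim\mathrm{Poi}(\theta_i)$. If $f_\pi$ is the marginal pmf of a count, the Bayes rule is $\theta_\pi(x)=(x+1)f_\pi(x+1)/f_\pi(x)$. The regret of an estimator $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ is its excess mean squared error over this rule, which equals
$$\mathsf{Regret}_n(\Gamma,\pi)=\frac1n\sum_{i=1}^n\mathbb E\big(\Gamma_i-\theta_\pi(X_i)\big)^2 .$$
Fix $h>0$ and put $R_n(\Gamma)=\sup_{\pi\in\mathcal P([0,h])}\mathsf{Regret}_n(\Gamma,\pi)$. Call $\Gamma$ *$(\epsilon,N)$-accurate* if $R_n(\Gamma)\le\epsilon$ for all $n\ge N$. By [PW21], the least $N$ achievable by any estimator has the order of
$$N_\epsilon=\frac{C_h}{\epsilon}\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^2 .$$
Throughout, $\epsilon$ is small and the constant in $N_\epsilon$ is sufficiently large.

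*The size of an accurate transformer.* Theorem 4.1 and Corollary 4.3 of [TJP25] give an $(\epsilon,N)$-accurate transformer with $O(1/\epsilon)$ parameters. We know of no later improvement and of no lower bound. The table compares that result with ours.

| Attention | Weights | $N$ | Number of parameters | Reference |
|---|---|---|---|---|
| softmax | unrestricted | $O(\epsilon^{-1}\log^2\frac1\epsilon)$ | $O(1/\epsilon)$ | [TJP25] |
| softmax | in $[-1,1]$ | $N_\epsilon\le N\le\epsilon^{-O(1)}$ | $\Theta(\log\log\frac1\epsilon)$ | Cor. 4.2, Thm. 4.3 |
| softmax | unrestricted | $N_\epsilon$ | $O(1)$ | Thm. 4.4(a) |
| softmax | in $[-1,1]$ | sufficiently large | $O(1)$ | Thm. 4.4(b) |
| linear | either | any $N\ge N_\epsilon$ | $\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$ | Thm. 4.5 |

The results are organized as follows.

1. Sections 4.1 and 4.2 give the main result: with bounded weights and polynomial sample size, the optimal size is doubly logarithmic.
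2. Section 4.3 shows that any two of constant size, bounded weights and polynomial sample size can be had together.
3. Section 4.4 treats linear attention. Every such model has a positive limiting regret, which need not be the case for softmax.

All our constructions read the raw counts through an affine embedding. They use no positional encoding or special token, and they are not told $n$.

## 2 Related work

**Transformers for empirical Bayes.** The closest work is [TJP25]. It approximates the Robbins estimator by letting a count $x$ attend to the counts $x$ and $x+1$, and we borrow this idea. Its cost comes from a one-hot embedding and from a wide decoder that performs a division. Cannella et al. [CTHP26] prove near-optimal regret for the Bayes estimator targeted by pre-training, and assume that the transformer approximates it. Smart et al. [SGM+26] interpret attention dynamics as Gaussian EB. For in-context nonparametric regression, Ching et al. [CPS+26] reach the minimax rate with $\Theta(\log n)$ parameters.

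**Computing with networks.** We square integers with Yarotsky's sawtooth identity [Yar17]. Giannou et al. [GRS+23] multiply by linearizing softmax and invert by Newton's iteration. In our version the size of the weights does not have to control the linearization error, because that error shrinks with the Newton residual. The linear-attention construction uses Montgomery's simultaneous inversion [Mon87]. Trade-offs between size and weight magnitude in function approximation are studied in [LSYZ26].

**Limits of attention.** Hahn [Hah20] observed that one token has $O(1/n)$ influence on a softmax transformer; see also [CAP24]. Lemma B.1 is a version with explicit dependence on size. Our use of the Borsuk–Ulam theorem follows work on nonlinear widths [DHM89] and on set functions [WFE+22]. A statistical advantage of softmax over linear attention, for a different task, appears in [DMB+25].

**Empirical Bayes.** The estimator we emulate is due to Robbins [Rob56]. Its regret was analyzed in [BGR13] and shown to be minimax optimal in [PW21]. See [BHMS26] for other optimal estimators.

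## 3 Preliminaries

### 3.1 The Robbins baseline

Let $\hat f$ be the empirical pmf of the counts, and let $\mathsf{Rob}(x)=(x+1)\hat f(x+1)/\hat f(x)$. The clipped estimator $\mathsf{Rob}_{d,M}(x)$ of [TJP25] equals $\min\{M,\mathsf{Rob}(x)\}$ for $x<d$ and equals $M$ otherwise. Write
$$\psi_n=\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2,\qquad \mathsf{SubE}(s)=\{\pi:\pi([t,\infty))\le2e^{-t/s}\text{ for all }t>0\}.$$

**Theorem 3.1** ([PW21, Theorem 2]). *For $n\ge n_0$, the minimax regret is $\Theta_h(\psi_n)$ over $\mathcal P([0,h])$ and $\Theta_s(n^{-1}\log^3n)$ over $\mathsf{SubE}(s)$. The estimator $(\mathsf{Rob}(X_i))_{i\le n}$ attains both rates.*

### 3.2 Architecture and size

Token $i$ starts in the state $H_i=aX_i+b$, for vectors $a,b$. Each layer applies an attention sublayer and then a feedforward sublayer:
$$H_i\leftarrow H_i+\sum_{\text{heads}}\sum_{j=1}^n\alpha_{ij}W_VH_j,\qquad H_i\leftarrow H_i+W_2(W_1H_i+b_1)_++b_2 .$$
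A head has logits $l_{ij}=\langle W_QH_i,W_KH_j\rangle$. *Softmax attention* uses $\alpha_{ij}=e^{l_{ij}}/\sum_ke^{l_{ik}}$. *Linear attention* uses $\alpha_{ij}=l_{ij}/n$, as in [TJP25]. The output $\Gamma_i$ is an affine function of the last state.

The *size* is the total number of entries of all the matrices and vectors, with repeated layers counted each time they occur. A transformer has *unit weights* if all entries lie in $[-1,1]$. Arithmetic is exact.

## 4 Understanding the size of transformers

Proofs are in Appendix B. Here we state the results and explain the ideas.

### 4.1 Expressibility with bounded weights

**Theorem 4.1.** *For every $m$ above an absolute constant there is a unit-weight softmax transformer $\Gamma^{(m)}$, of width $O(1)$ and with $O(m)$ single-head layers, that has the following property. Let $K=2^m$. For every $n$ and every input, all outputs lie in $[0,K]$, and*
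$$\big|\Gamma^{(m)}_i-\min\{K,\mathsf{Rob}(X_i)\}\big|\le e^{-K/2}\quad\text{whenever }X_i<K\text{ and }\hat f(X_i)\ge e^{-K}.$$
*Consequently, for any positive integer $d$, any $M>0$ and any $\epsilon\in(0,1/3)$, a unit-weight transformer of size $O(\log(d+M+\log\frac1\epsilon))$ computes $\mathsf{Rob}_{d,M}(X_i)$ to within $\epsilon$ at every token with $\hat f(X_i)\ge\epsilon$.*

The construction in [TJP25] has size $O(d^2+(1+M)^2/\epsilon)$. Our frequency condition is automatic when $n\le1/\epsilon$. Some such condition is needed for a statement covering all $n$: the inputs $(1,0,\dots,0)$ and $(1,2,0,\dots,0)$ have $\mathsf{Rob}(1)=0$ and $\mathsf{Rob}(1)=2$, but by Lemma B.1 their first outputs differ by $O(1/n)$.

The main difficulty is to divide to precision $e^{-K/2}$ in $O(\log K)$ layers. A head restricted to two adjacent counts evaluates a logistic function shifted by their unknown log-odds. We first cancel the shift by a damped iteration. The head then returns $2\tanh(uv/2)$ for stored numbers $u,v$. This is a product up to a cubic error, which is accurate enough for Newton's method to converge superlinearly.

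**Corollary 4.2.** *For $n\ge n_0$ and $m\ge m_0(h)$,*
$$R_n(\Gamma^{(m)})\le C_h\psi_n+\exp(-2^{m-1}).$$
*Hence there is an $(\epsilon,N_\epsilon)$-accurate unit-weight transformer of size $O_h(\log\log\frac1\epsilon)$. Over $\mathsf{SubE}(s)$, the same network has regret at most $C_s\big(n^{-1}\log^3n+\exp(-c_s2^m)\big)$.*

So $O(\log\log n)$ bounded parameters attain both minimax rates at length $n$. The layers of $\Gamma^{(m)}$ come from a fixed finite list that does not depend on $m$, $h$ or $s$. Only the numbers of repetitions change with $m$.

### 4.2 A matching lower bound

**Theorem 4.3.** *There is an absolute constant $C$ such that every unit-weight softmax transformer of size $S$ satisfies, for all $n\ge1$,*
$$R_n(\Gamma)\ge c_h\exp\!\big(-C^S(\log 8n)^{2/3}\big).$$
*In particular, if $\Gamma$ is $(\epsilon,N)$-accurate with $N\le\epsilon^{-O(1)}$, then $S=\Omega(\log\log\frac1\epsilon)$.*

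The priors $\delta_t$ and $\frac12(\delta_0+\delta_{2t})$ have marginals at distance $O(t^2)$, while their Bayes rules at $x=1$ differ by $t$. For small $t$ the sample contains only small counts, and on such inputs a small transformer is too stable to separate the two priors.

The same proof applies to any fixed real weights, with $C^S$ replaced by a constant depending on the network. Thus no fixed softmax transformer has $R_n=O(n^{-c})$ for any $c>0$.

### 4.3 When is constant size enough?

Both restrictions in the size lower bound are necessary.

**Theorem 4.4.**

*(a) There is a softmax architecture of absolute constant size such that, for all $h,\epsilon>0$, some choice of real weights gives $R_n(\Gamma)\le C_h\psi_n+\epsilon$ for all $n\ge n_0$.*

*(b) For each $h$ there is a single unit-weight softmax transformer with $R_n(\Gamma)\to0$ as $n\to\infty$.*

In (b), the network draws its large numbers from the data. Two attention layers produce a statistic that tends to infinity, because their weights outgrow the Poisson tail. The observed counts then serve as a search grid on which the network calibrates its own arithmetic.

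### 4.4 Linear attention

**Theorem 4.5.** *Every linear-attention transformer of size $S$, with arbitrary weights, satisfies*
$$\liminf_{n\to\infty}R_n(\Gamma)\ge\exp(-S\log S-C_hS).$$
*Conversely, there is an $(\epsilon,N_\epsilon)$-accurate unit-weight linear-attention transformer of size $O_h(\log\frac1\epsilon/\log\log\frac1\epsilon)$. This size is therefore of optimal order for every $N\ge N_\epsilon$.*

A token in a linear-attention model sees the rest of the sample through at most $S$ averages. The Borsuk–Ulam theorem gives two priors for which all these averages agree and whose Bayes rules are separated.

## 5 Conclusion, limitations and future work

For Poisson-EB with bounded weights and polynomial sample size, the optimal transformer has size $\Theta(\log\log\frac1\epsilon)$ with softmax attention and $\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$ with linear attention. The results also describe length generalization. The worst-case regret of a fixed linear-attention model stays bounded away from zero. That of a fixed softmax model can vanish, but only subpolynomially.

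**Limitations.** The upper bounds concern expressibility and do not show that training finds these weights. The lower bounds concern the architecture of Section 3.2, which has no normalization layers or length-dependent scaling of logits. We give no size bound for approximating the nonparametric maximum likelihood estimator, the subject of [TJP25, Theorem 4.2]. The best rate in Theorem 4.4(b) remains open.

## A Details of the setup

### A.1 Programming conventions

We call the coordinates of $H_i$ *registers*. A register is *global* if it has the same value at all tokens.

Since $u=u_+-(-u)_+$, a feedforward sublayer can erase and overwrite registers. Any fixed expression built from affine maps, $\min$ and $\max$ therefore costs $O(1)$ layers, with attention switched off by $W_V=0$. It can be given unit weights by scaling down the incoming weights of each neuron and then duplicating the neuron. Multiplication by $2^{\pm m}$ costs $O(m)$ layers.

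Queries, keys and values are first placed in registers, so attention matrices need only the entries $0$ and $1$. We describe a head by its logits and its scalar values. We write $\sigma(t)=1/(1+e^{-t})$.

### A.2 From approximation to regret

For $\theta\le h$ we use the standard bounds
$$\mathbb P(\mathrm{Poi}(\theta)\ge K)\le\min\{e^{2h-K},\,h^K/K!\}.\tag{1}$$

**Lemma A.1.** *Let $K$ be a positive integer. Suppose that $\Gamma_i\in[0,K]$ always, and that $|\Gamma_i-\min\{K,\mathsf{Rob}(X_i)\}|\le\gamma$ whenever $X_i<K$ and $\hat f(X_i)\ge\eta$. Then*
$$\mathsf{Regret}_n(\Gamma,\pi)\le3\,\mathsf{Regret}_n(\mathsf{Rob},\pi)+3\gamma^2+2K^3\eta+2K^2\mathbb P(X_1\ge K)+3\,\mathbb E(\theta_1-K)_+^2 .$$

*Proof.* At a token satisfying the two conditions,
$$|\Gamma_i-\theta_\pi(X_i)|\le\gamma+|\mathsf{Rob}(X_i)-\theta_\pi(X_i)|+(\theta_\pi(X_i)-K)_+ .$$
At any other token the left side is at most $K+(\theta_\pi(X_i)-K)_+$. The expected fraction of these other tokens is at most $K\eta+\mathbb P(X_1\ge K)$. Square, average, and apply Jensen's inequality to $(\theta_\pi(X_i)-K)_+^2$. ∎

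## B Technical proofs

### B.1 Approximation with bounded weights

**Proof of Theorem 4.1.**

**Encoding step.** We first compute the parity and the square of an integer $v\in[0,2K]$ in $O(m)$ layers. The tent map $T(t)=\min\{2t,2-2t\}$ satisfies
$$4t(1-t)=T(t)+T(t)(1-T(t))\qquad(0\le t\le1).$$
Start from $t=v/(2K)$ and $\Sigma=0$. Repeat $t\leftarrow T(t)$, then $\Sigma\leftarrow4\Sigma+t$, a total of $m+1$ times. Each round multiplies $\Sigma+t(1-t)$ by $4$. At the end $t=v\bmod2$, so $\Sigma=v(2K-v)$ and $v^2=2Kv-\Sigma$.

We run the rest of the construction twice, for $\rho=0$ and $\rho=1$. Write
$$\min\{X_i,K+1\}+\rho=2k_i+\beta_i,\qquad k_i\in\mathbb Z,\quad\beta_i\in\{0,1\}.$$
Compute $\beta_i$, $k_i$, $k_i^2$ and $b_i=(2k_i+1-\rho)/K$, together with the multiples by powers of $K$ used below. Initialize a register $z_i=1/(2K)$. It will always lie in $[0,1]$.

**The attention head.** For registers $q,q'$ and a global $\lambda\in[0,K]$, let $\mathsf A(q,q',\lambda)\in[0,\lambda]$ be the output of the head with logits
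$$K^2(2k_ik_j-k_j^2)+q_i\beta_j+q_i'\min\{z_j,\beta_j\}$$
and values $\min\{\lambda,K\beta_j\}=\lambda\beta_j$. Given a further register $c$, put
$$\mathsf G(q,q')=4\mathsf A(c+q,q',1)-2\in[-2,2].$$
Every token runs the following program.

1. Set $p\leftarrow\mathsf A(0,0,1)$.
2. Set $c\leftarrow0$ and $\lambda\leftarrow K$. Repeat $5m$ times: $c\leftarrow c+\lambda-2\mathsf A(c,0,\lambda)$, then $\lambda\leftarrow\max\{3\lambda/4,2\}$.
3. Set $a\leftarrow\max\{1,2K(1-p)\}$. Repeat $5m$ times: $g\leftarrow\mathsf G(1,-a)$, then $z\leftarrow z+\mathsf G(0,g)$, clipped to $[0,1]$.
4. Set $w\leftarrow0$. Repeat $2m$ times: $w\leftarrow w+\mathsf G(-w,b)$.
5. Return $o=2K^2w-Kb$, clipped to $[0,\min\{K,2Kp\}]$.

The final output is $\sum_\rho\min\{o_i^\rho,K(1-\beta_i^\rho)\}\in[0,K]$, which selects the run in which $\beta_i=0$. The network has $O(1)$ registers and $O(m)$ layers.

Fix a token with $X_i=x<K$ and $\hat f(x)\ge e^{-K}$, and consider the run in which $\beta_i=0$. Then $b_i=(x+1)/K$. The tokens with $k_j=k_i$ are those with $X_j=x$, for which $\beta_j=0$, and those with $X_j=x+1$, for which $\beta_j=1$. Put $r=\hat f(x+1)/\hat f(x)$ and $\ell=\log r\in[-\infty,K]$.

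By induction along the program, each of $p,c,a,g,z,w$ depends on a token $j$ only through $k_j$. In particular $z_j=z_i$ when $k_j=k_i$. We always have $|c|\le4K+10m\le9K$, $|w|\le4m\le2K$ and $a\le2K$. So every call of $\mathsf A$ has $|q|+|q'|\le12K$.

Subtract $K^2k_i^2$ from all logits of token $i$. Tokens with $X_j=x$ then have logit $0$, and tokens with $k_j\ne k_i$ have logit at most $-K^2+12K$. The latter receive total attention at most $e^{-K^2+13K}$. For $K\ge16$ this gives
$$\big|\mathsf A(q,q',\lambda)-\lambda\,\sigma(q+q'z+\ell)\big|\le e^{-K}\quad\text{at token }i.\tag{2}$$

If $r<e^{-K}$, then $p\le2e^{-K}$. Both the output and the target lie in $[0,4Ke^{-K}]$, and the claim follows. From now on assume $|\ell|\le K$.

**The ideal run.** Let $G(t)=4\sigma(t)-2=2\tanh(t/2)$. This function is odd and $1$-Lipschitz, and
$$t-t^3/12\le G(t)\le t\qquad(t\ge0).\tag{3}$$
We first analyze the program with no error in (2) during steps 1 and 2, and with $G(q+q'z)$ in place of $\mathsf G(q,q')$ during steps 3 and 4.

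*Step 2.* The quantity $u=c+\ell$ evolves by the odd map $u\mapsto u-\lambda\tanh(u/2)$. On $[0,2\lambda]$ this map is convex and at least $-\lambda$. Its endpoint values are $0$ and $\lambda(2-\tanh\lambda)\le3\lambda/2$. Hence the inequality $|u|\le2\lambda$, which holds initially, survives each round.

After $3m$ rounds we have $\lambda=2$ and $|u|\le4$. The update is now the increasing map $u\mapsto u-G(u)$, which sends $4$ below $2.1$. By (3), two more rounds give $|u|\le1/e$, and $m$ further rounds give $|u|\le e^{-3^m}$. Later rounds do not increase $|u|$. So step 2 ends with $|c+\ell|\le e^{-K}$.

*Step 3.* Here $1\le a\le2K$, so $\xi=1-az$ starts in $[0,1-\frac1{2K}]$. Suppose $\xi\in[0,1]$, so that $0\le z\le1/a\le1$. Two applications of (3) give
$$z\xi(1-\xi^2/6)\le G(zG(\xi))\le z\xi .$$
Since $az=1-\xi$, the next residual $\xi'=\xi-aG(zG(\xi))$ satisfies
$$0\le\xi^2\le\xi'\le\xi^2\Big(1+\frac{1-\xi}6\Big)\le\xi^{3/2}.$$
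The last inequality uses $\sqrt\xi\le1-(1-\xi)/2$. Thus the clipping is inactive, and step 3 ends with
$$|z-1/a|\le\xi\le\exp\!\big(-(3/2)^{5m}/(2K)\big)\le e^{-K}.$$

*Step 4.* The gap $\delta=bz-w$ starts in $[0,1]$. Each round replaces it by $\delta-G(\delta)\in[0,\delta^3/12]$, so it ends below $e^{-K}$. Hence $|w-b/a|\le2e^{-K}$.

*Step 5.* Since $p=r/(1+r)$, we have $2K/a=\min\{1+r,2K\}$. Therefore
$$2K^2b/a-Kb=(x+1)\min\{r,2K-1\}.$$
Clipping this number at $K$ gives $\min\{K,\mathsf{Rob}(x)\}$. Clipping at $2Kp$ changes nothing further, because $\min\{K,(x+1)r\}\le K\min\{1,r\}\le2Kp$. The ideal run thus has error at most $4K^2e^{-K}$.

**The actual run.** In both runs $a\le2K$, $|g|\le2$ and $z\in[0,1]$. On these ranges each ideal instruction is $O(K^2)$-Lipschitz in $(p,c,a,g,z,w)$. There are $O(m)$ instructions, so errors are amplified by at most $e^{O(m^2)}$.

By (2), the actual step 2 therefore ends with $|c+\ell|\le e^{-K+O(m^2)}$. By (2) again, each later call satisfies $|\mathsf G(q,q')-G(q+q'z)|\le e^{-K+O(m^2)}$. The final error is at most $e^{-K+O(m^2)}$, which is below $e^{-K/2}$ for large $m$.

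**The clipped estimator.** Take the least admissible $m$ with $K\ge\max\{d,M,2\log(1/\epsilon)\}$, and output
$$\min\{M,\ \Gamma^{(m)}_i+K(X_i-d+1)_+\}.$$
The constants $d$ and $M$ are obtained from the biases $d/K$ and $M/K$ by $m$ doublings. ∎

**Proof of Corollary 4.2.** Apply Lemma A.1 with $\gamma=e^{-K/2}$ and $\eta=e^{-K}$, and then Theorem 3.1. For $\pi\in\mathcal P([0,h])$ and $K\ge h$, the additional terms sum to at most $(3+2K^3+2K^2e^{2h})e^{-K}$ by (1). This is at most $e^{-K/2}$ for large $K$.

For $\pi\in\mathsf{SubE}(s)$, splitting on whether $\theta_1\ge K/4$ gives $\mathbb P(X_1\ge K)\le2e^{-K/(4s)}+e^{-K/2}$. Also $\mathbb E(\theta_1-K)_+^2\le4s^2e^{-K/s}$. ∎

### B.2 The lower bound for softmax attention

**Lemma B.1.** *Let $\Gamma$ be a unit-weight softmax transformer of size $S$, and let $k\ge1$. If $X,X'\in\{0,\dots,k\}^n$ differ in at most $\delta n$ positions and $X_1=X_1'$, then*
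$$|\Gamma_1(X)-\Gamma_1(X')|\le\delta\exp(1000^Sk^2).$$

*Proof.* A matrix with $s$ entries in $[-1,1]$ has Euclidean operator norm at most $s$. So a sublayer with $s$ parameters multiplies $1+\max_i\|H_i\|$ by at most $(1+s)^2\le4^s$. All states therefore have norm at most $B=4^Sk$. All logits and value vectors are bounded by $\Lambda=S^2B^2$.

Let $\Delta=\max\{\|H_j-H_j'\|:X_j=X_j'\}$, which is initially $0$. Consider a token $i$ with $X_i=X_i'$. The output of a head at $i$ is the ratio of $\frac1n\sum_je^{l_{ij}}W_VH_j$ to $\frac1n\sum_je^{l_{ij}}$. If $X_j=X_j'$, then $|l_{ij}-l'_{ij}|\le2\Lambda\Delta$. The other indices $j$ form a fraction at most $\delta$.

Hence the two numerators differ by at most $3\Lambda^2e^\Lambda(\Delta+\delta)$, and the two denominators by at most $2\Lambda e^\Lambda(\Delta+\delta)$. The denominators are at least $e^{-\Lambda}$ and the ratios have norm at most $\Lambda$. So the ratios differ by at most $5\Lambda^2e^{2\Lambda}(\Delta+\delta)$.

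An attention sublayer thus multiplies $\Delta+\delta$ by at most $1+5S\Lambda^2e^{2\Lambda}\le e^{7\Lambda}$. The same bound holds for a feedforward sublayer and for the readout. There are at most $S$ such stages, and $7S\Lambda=7S^316^Sk^2\le1000^Sk^2$. ∎

**Proof of Theorem 4.3.** Put
$$k=\lceil(\log8n)^{1/3}\rceil,\qquad L=\exp(1000^Sk^2),\qquad t=\frac{\min\{h,1\}}{24L}.$$
Let $\pi=\delta_t$ and $\pi'=\frac12(\delta_0+\delta_{2t})$. Then $\theta_\pi(1)=t$ and $\theta_{\pi'}(1)=2t$. The probabilities $f_\pi(1)=te^{-t}$ and $f_{\pi'}(1)=te^{-2t}$ are both at least $t/2$. By (1),
$$\mathrm{TV}(f_\pi,f_{\pi'})\le\sum_{x\ge1}|f_\pi(x)-f_{\pi'}(x)|\le t^2+\tfrac12t^2+t^2\le3t^2 .$$

Set $X_1=X_1'=1$. For $j\ge2$, draw the pairs $(X_j,X_j')$ independently from a maximal coupling of $f_\pi$ and $f_{\pi'}$. By Markov's inequality, more than $12t^2n$ positions differ with probability at most $1/4$. Some entry exceeds $k$ with probability at most $2n(2t)^{k+1}\le2ne^{-k^3}\le1/4$.

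So with probability at least $1/2$, Lemma B.1 gives $|\Gamma_1(X)-\Gamma_1(X')|\le12t^2L\le t/2$. On that event,
$$(\Gamma_1(X)-t)^2+(\Gamma_1(X')-2t)^2\ge t^2/8 .$$
By permutation equivariance, the regret can be computed at the first token. Keeping only the event that the first count is $1$, we get
$$\mathsf{Regret}_n(\Gamma,\pi)+\mathsf{Regret}_n(\Gamma,\pi')\ge\frac t2\cdot\frac12\cdot\frac{t^2}8 .$$
Thus $R_n(\Gamma)\ge t^3/64$. Since $k^2\le4(\log8n)^{2/3}$, this is the stated bound with $C=12000$.

If $\Gamma$ is $(\epsilon,N)$-accurate, then taking $n=\lceil N\rceil$ gives $C^S\ge\log(c_h/\epsilon)/(\log8n)^{2/3}$. For $N\le\epsilon^{-O(1)}$ the right side is $\Omega((\log\frac1\epsilon)^{1/3})$. ∎

### B.3 Transformers of constant size

Both parts of Theorem 4.4 use the following head.

**Lemma B.2.** *Let $\tau>0$, $R\ge2$ and $y_j=\min\{X_j,R\}$. Let $A_i$ be the output of the head with logits $-2\tau y_j^2+(4\tau y_i+\tau)y_j$ and values $y_j(y_j+1)/2$. If $X_i=x\le R-2$, then*
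$$\Big|e^\tau\Big(A_i-\frac{x(x+1)}2\Big)-\mathsf{Rob}(x)\Big|\le\frac{2R^2e^{-\tau}}{\hat f(x)^2}.$$
*Changing all logits and values by at most $\zeta\le1$ changes $A_i$ by $O(R^2\zeta)$.*

*Proof.* Up to a term independent of $j$, the logit is $-\tau D(2D-1)$ with $D=y_j-x$. This is $0$ for $D=0$, is $-\tau$ for $D=1$, and is at most $-3\tau$ otherwise. Hence
$$e^\tau\Big(A_i-\frac{x(x+1)}2\Big)=\frac{(x+1)\hat f(x+1)+E_1}{\hat f(x)+E_2},\qquad|E_1|\le R^2e^{-2\tau},\quad0\le E_2\le e^{-\tau},$$
which gives the first claim. For the second, each attention weight changes by a factor in $[e^{-2\zeta},e^{2\zeta}]$. ∎

**Proof of Theorem 4.4.** Put $\bar h=\lceil h\rceil$ and $\beta_j=\min\{X_j,1\}$. Uniform attention gives the averages $\bar\beta=1-\hat f(0)$ and $\bar X$. Let $\ell=\log(\bar\beta/(1-\bar\beta))$. Both networks end by clipping their output to $[0,U_i]$, where
$$U_i=\min\{\bar h,\ 2\bar h(\beta_i+\bar\beta)\}.$$
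The target $T_i=\min\{\bar h,\mathsf{Rob}(X_i)\}$ lies in $[0,U_i]$. Indeed, $U_i=\bar h$ unless $X_i=0$ and $\bar\beta<1/2$, and in that case $\mathsf{Rob}(0)\le2\bar\beta$. So the clipping sends $\mathsf{Rob}(X_i)$ to $T_i$. Let $D_n=\frac1n\sum_i(\Gamma_i-T_i)^2$. Using Theorem 3.1,
$$D_n\le\frac1n\sum_iU_i^2\le4\bar h^2\bar\beta,\qquad\mathsf{Regret}_n(\Gamma,\pi)\le C_h\psi_n+2\,\mathbb ED_n .\tag{4}$$

**Part (a).** Fix an integer $R\ge2$ and $0<\eta\le e^{-h}/2$. Consider inputs with $\eta\le\bar\beta\le1-\eta$, and let $s$ be a large weight.

The head with logits $s\beta_j$ and values $e^s(1-\beta_j)$ returns $v=e^s\sigma(-s-\ell)\le1/\eta$. For a register $u$, the head with logits $(u_i-s)\beta_j$ and values $e^s\min\{v,\beta_j/\eta\}$ then returns
$$e^{2s}\sigma(-s-\ell)\,\sigma(u_i-s+\ell).$$
As $s\to\infty$ this tends to $e^{u_i}$, uniformly for bounded $u_i$ and $\ell$. Also $\delta^{-2}(e^{\delta y}+e^{-\delta y}-2)\to y^2$ uniformly on $[0,R]$ as $\delta\to0$. So a fixed architecture computes all the $y_j^2$ to any prescribed precision, uniformly over $n$ and over these inputs.

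Apply Lemma B.2 with $\tau$ and $e^\tau$ as weights. Choose first $\tau$, then $\delta$, then $s$. We obtain $|\Gamma_i-T_i|\le\eta$ on these inputs whenever $X_i\le R-2$ and $\hat f(X_i)\ge\eta$. Using (4) when $\bar\beta<\eta$,
$$\mathbb ED_n\le\eta^2+\bar h^2\big(R\eta+\mathbb P(X_1>R-2)+4\eta+\mathbb P(\hat f(0)<\eta)\big).$$
Since $f_\pi(0)\ge e^{-h}$, Chebyshev's inequality bounds the last probability by $4e^h/n$. Taking $R$ large and then $\eta$ small proves (a).

**Part (b).** We describe the network and analyze it together. Apart from $\bar h$ in the final clipping, all its constants are absolute, so Appendix A.1 gives it unit weights.

By (4) and weak compactness, it suffices to prove $\mathbb ED_n\to0$ along any sequence of lengths $n\to\infty$ and priors $\pi_n\to\pi$ in $\mathcal P([0,h])$. If $\pi=\delta_0$, then $\mathbb E\bar\beta\to0$ and (4) applies.

Otherwise $\pi$ has mean $\mu>0$, and implicit constants below may depend on $\pi$ and $h$. By Jensen's inequality, $f_{\pi_n}(y)\ge e^{-h}(\mu/2)^y/y!$ for all $y$ once $n$ is large, and the same bound holds for $f_\pi$. With probability tending to one,
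$$|\ell|+\bar X=O(1),\qquad\max_jX_j\le2\log n,\qquad\hat f(y)\ge\tfrac12f_{\pi_n}(y)\ \text{ for all }y\le(\log n)^{3/4}.\tag{5}$$
The second statement follows from (1). The third fails with probability at most $\sum_{y\le(\log n)^{3/4}}4/(nf_{\pi_n}(y))=o(1)$, by Chebyshev's inequality.

*A large number.* The head with logits $X_iX_j$ and values $X_j$ returns $g(X_i)$, where $g(y)=\sum_jX_je^{yX_j}/\sum_je^{yX_j}$. For fixed $y$ the summands have uniformly bounded variances, so in probability
$$g(y)\to g_\infty(y)=e^y\,\frac{\mathbb E_\pi[\theta e^{\theta(e^y-1)}]}{\mathbb E_\pi[e^{\theta(e^y-1)}]}\ge\mu e^y .$$
Let $Z$ be the global output of the head with logits $g(X_j)$ and values $X_j-\bar X$. The unnormalized weight $\hat f(y)e^{g(y)}$ of the count $y$ converges in probability to $w_y=f_\pi(y)e^{g_\infty(y)}$, and $w_y\to\infty$ as $y\to\infty$.

For any $k$, pick $y>k$ with $w_y>w_0+\dots+w_k$. With probability tending to one, half the attention then lies on counts above $k$, so $Z\ge k/2-\bar X$. Thus $Z\to\infty$ in probability. We work on the event that (5) holds and $Z$ is large. There $Z\le2\log n$.

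The same head with logits $\beta_ig(X_j)$ returns $Z\beta_i$. So a head with logits $t\beta_j$ and values $Z\beta_j$ computes
$$F(t)=Z\sigma(t+\ell)=\varphi(t+s_*),\qquad\varphi(u)=\frac{e^u}{1+e^u/Z},\qquad s_*=\log Z+\ell .$$
The argument $t$ may be a register of the querying token plus a fixed number of products $\kappa u_i$, where each $\kappa\in[0,1]$ is global. Such a product uses the query $u_i$ and the key $\min\{\kappa,\beta_j\}$.

*Calibration.* Given a global $\kappa\in(0,1]$, token $j$ computes $\Delta(X_j)=|F(-\kappa X_j)-1|$. Let $Y_\kappa$ be the global output of the head with logits $-Z\Delta(X_j)$ and values $X_j$. We run this search twice, first with $\kappa=1$ and then with $\kappa=\min\{1,F(-3Y_1/2)\}$. We claim that
$$|Y_1-s_*|\le3,\qquad\kappa\asymp Z^{-1/2},\qquad|\kappa Y_\kappa-s_*|\le2Z^{-1/3},\tag{6}$$
where $\kappa$ denotes the second value.

The middle statement follows from the first. The first and then the last follow from one argument, applied to the two searches in turn. Let $y_0$ be the integer nearest to $s_*/\kappa$. Then $y_0=O(Z^{1/2}\log Z)$, which is at most $(\log n)^{3/4}$ for large $n$. So (5) gives
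$$\hat f(y_0)\ge\exp(-O(Z^{1/2}\log^2Z)).$$
Call $y$ *far* if $|\kappa y-s_*|$ is at least $2$ in the first search, or at least $Z^{-1/3}$ in the second. Since $\varphi$ is increasing, we have the following bounds.

- In the first search, $\Delta(y_0)\le0.65$, and $\Delta(y)\ge0.86$ for far $y$.
- In the second, $\Delta(y_0)=O(Z^{-1/2})$, and $\Delta(y)\ge(1-o(1))Z^{-1/3}$ for far $y$.

In both searches the gap is at least $Z^{-1/3}/2$. So far tokens contribute at most
$$(\bar X+s_*)\,e^{-Z^{2/3}/2}/\hat f(y_0)=o(Z^{-1/3})$$
to the attention average of $|\kappa X_j-s_*|$. This proves (6).

*Arithmetic.* By (6), the network can evaluate
$$E(u):=F(u-\kappa Y_\kappa)=e^u\big(1+O(Z^{-1/3})\big)\qquad\text{uniformly for }u\le s_*/2 .$$
Put $\tau=Y_1/100$ and $\omega=e^\tau\asymp Z^{1/100}$, so that this relative error is $O(\omega^{-33})$. Let $\delta=\min\{1,E(-6\tau)\}$. For $|u|\le4\omega$, Taylor expansion gives
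$$E(12\tau+\delta u)+E(12\tau-\delta u)-2E(12\tau)=\omega^{12}\big(\delta^2u^2+O(\delta^4u^4)+O(\omega^{-33})\big)=u^2+O(\omega^{-8}).$$
By polarization, the network can multiply two registers bounded by $2\omega$ with error $O(\omega^{-8})$.

Now take $R=\tau$ in Lemma B.2, and compute $y_j^2$ and $\tau y_j$ in this way. This gives $A_i-y_i(y_i+1)/2$, which is $O(\tau^2)$, with error $O(\tau^3\omega^{-8})$. Multiply it by $E(\tau)$ and clip to $[0,U_i]$. At every token with $X_i=x\le\tau-2$,
$$|\Gamma_i-T_i|\le\frac{2\tau^2}{\omega\hat f(x)^2}+O(\tau^3\omega^{-7}).$$
For fixed $x$ this tends to zero in probability, because $\tau\to\infty$ and $\hat f(x)\to f_\pi(x)>0$. Since $|\Gamma_i-T_i|\le\bar h$ on every input, bounded convergence and (1) give $\mathbb ED_n\to0$. ∎

### B.4 Linear attention

**Proof of Theorem 4.5, lower bound.**

*Reduction to $S$ statistics.* A linear head outputs $W_VM^\top W_QH_i$, where
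$$M=\frac1n\sum_j(W_KH_j)H_j^\top$$
has as many entries as $W_K$. Collect these matrices from all heads into a vector $\mathbf M\in\mathbb R^S$, padding with zeros. The state of a token with count $x$ is a function of $x$ and of the matrices of the earlier heads. This function is continuous in the matrices, and is bounded by a polynomial in $x$ uniformly over bounded sets of them.

For a pmf $f$ with all moments finite, define $\mathbf M(f)$ layer by layer, replacing sample averages by expectations under $f$. Then $\Gamma_i=\Phi(X_i,\mathbf M(\hat f))$, with $\Phi$ continuous in its second argument.

Write $f_k\to f$ if $\sum_x(1+x)^p|f_k(x)-f(x)|\to0$ for every $p$. By induction over layers and dominated convergence, this implies $\mathbf M(f_k)\to\mathbf M(f)$. The strong law and Scheffé's lemma give $\hat f\to f_\pi$ almost surely. So by Fatou's lemma, for every $x$,
$$\liminf_n\mathsf{Regret}_n(\Gamma,\pi)\ge f_\pi(x)\big(\Phi(x,\mathbf M(f_\pi))-\theta_\pi(x)\big)^2 .\tag{7}$$

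*A sphere of priors.* Let $L_k(u)=\sum_{j=0}^k(-1)^{k+j}\binom kj\binom{k+j}ju^j$ be the shifted Legendre polynomials. They are orthogonal on $[0,1]$, with $|L_k|\le1$ and $\int_0^1L_k^2=1/(2k+1)$. The absolute values of their coefficients sum to at most $\sum_j\binom kj2^{k+j}=6^k$.

For $v\in\mathbb R^{S+1}$ with $\|v\|_1=1$, put
$$\nu_v=1+\frac12\sum_{k=1}^{S+1}v_kL_k,\qquad m_x(v)=\int_0^1u^x\nu_v(u)\,du .$$
Thus $\nu_v\ge1/2$ and $m_0(v)=1$. Let $\pi_v$ be the law of $hU$, where $U$ has density proportional to $e^{hu}\nu_v(u)$ on $[0,1]$. Then
$$f_{\pi_v}(x)=\frac{h^xm_x(v)}{x!\int_0^1e^{hu}\nu_v(u)\,du}\ge\frac{e^{-h}h^x}{2(x+1)!},\qquad\theta_{\pi_v}(x)=h\,\frac{m_{x+1}(v)}{m_x(v)} .$$
Since $f_{\pi_v}(x)\le h^x/x!$, the map $v\mapsto\mathbf M(f_{\pi_v})\in\mathbb R^S$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $v,-v$.

*Separation of the Bayes rules.* Let $\gamma=h^{-1}\max_{x\le S}|\theta_{\pi_v}(x)-\theta_{\pi_{-v}}(x)|$. The moment $m_x$ is the product of the $x$ ratios $m_{j+1}/m_j\in[0,1]$ with $j<x$. Therefore $|m_x(v)-m_x(-v)|\le x\gamma$ for $x\le S+1$, and
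$$\frac{|v_k|}{2k+1}=\Big|\int_0^1L_k\,(\nu_v-\nu_{-v})\Big|\le6^kk\gamma .$$
Since $\sum_k|v_k|=1$, we get $\gamma\ge C^{-S}$ for an absolute constant $C$.

Apply (7) to both priors at the maximizing $x\le S$. The two values of $\Phi$ coincide, so
$$\liminf_nR_n(\Gamma)\ge\frac{e^{-h}h^x}{2(x+1)!}\cdot\frac{h^2\gamma^2}4\ge\exp(-S\log S-C_hS).\qquad∎$$

**Proof of Theorem 4.5, upper bound.** A linear head with query $u_i$, key $k_j$ and value $1$ returns $u_i\cdot\frac1n\sum_jk_j$. So in $O(1)$ layers we can average a register, or multiply a register by a global one.

Fix an integer $K\ge\max\{h,2\}$, and let $J_0=\lceil2\log_2K\rceil$. Compute $\eta=2^{-2^{J_0}}\le2^{-K^2}$ by repeated squaring.

*A common denominator.* Start with $\Pi=u_i=1$. For $y=0,\dots,K-1$, with $y$ held in a global counter, compute
$$I_i=(1-|X_i-y|)_+=\mathbf 1\{X_i=y\},\qquad a_y=\max\{\hat f(y),\eta\},$$
and update
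$$\Pi\leftarrow a_y\Pi,\qquad u_i\leftarrow\min\{u_i,I_i\}+a_y\min\{u_i,1-I_i\}.$$
At the end $\Pi=\prod_ya_y$, and $u_i=\Pi/a_{X_i}$ if $X_i<K$. In a second sweep over $y$, start from $v_i=0$ and add $(y+1)\hat f(y+1)\min\{u_i,I_i\}$. Then $v_i\ge0$ always, and $v_i=\Pi\cdot\mathsf{Rob}(X_i)$ whenever $X_i<K$ and $\hat f(X_i)\ge\eta$.

*One inversion.* We have $2^{-2^J}\le\Pi\le1$ for $J=J_0+\lceil\log_2K\rceil$. Start from $z=1$. For $j=J-1,\dots,0$, compute $B=2^{2^j}$ by $j$ squarings and set
$$z\leftarrow z\big(1+B(1-B\Pi z)_+\big).$$
This applies the map $t\mapsto t+Bt(1-Bt)_+$ to $t=\Pi z$. The map fixes $[B^{-1},1]$. On $[B^{-2},B^{-1}]$ it is concave, equals $B^{-1}$ at both ends, and is at most $B^{-1}+1/4\le1$. So it sends $[B^{-2},1]$ into $[B^{-1},1]$, and the loop ends with $\Pi z\in[1/2,1]$.

Each Newton step $z\leftarrow z(2-\Pi z)$ squares $1-\Pi z$. After $J_0$ such steps, $0\le1-\Pi z\le\eta$. The network outputs $\min\{K,zv_i\}$.

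This network has constant width, unit weights and $O(K+\log^2K)=O(K)$ layers. It satisfies the hypothesis of Lemma A.1 with $\gamma=K\eta$. By (1) and Theorem 3.1, for $n\ge n_0$,
$$R_n(\Gamma)\le C_h\psi_n+5K^32^{-K^2}+2K^2h^K/K! .$$
The last two terms sum to at most $\epsilon/2$ for some $K=O_h(\log\frac1\epsilon/\log\log\frac1\epsilon)$, and the first is at most $\epsilon/2$ for $n\ge N_\epsilon$. ∎
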